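# The Approximate Capacity of Random Linear Coding Networks with Known Topology and Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study noncoherent transmission over a lossless acyclic unicast network whose topology is known and whose $\nu$ relays use independent uniform coefficients from $\mathbb F_q$. Let $h$ be the min-cut and $T$ the packet length. For every such network, every $q$ and every $T\ge 2h-1$, we determine the capacity to within $O(\nu h(\nu+\log T))$ bits. This gap does not depend on $q$, whereas earlier general bounds leave a gap of order $h^2\log q$. Within the gap, the capacity is the coherent capacity minus an overhead, which is an entropy minimized over maximum flows, and it is attained by sending an independent subspace to each neighbor of the source. We find the loss of ordinary subspace coding to the same accuracy. We evaluate the overhead to first order for every topology as $q$ grows. For networks drawn in the plane upward from source to sink, we also evaluate it over every fixed field as the link capacities grow, by an explicit formula in min-cuts.

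## I. Introduction

Random linear network coding [1] attains the min-cut throughput of network coding [2] with no coordination among the relays. Its price is that the sink does not know the transfer matrix. The usual remedies are coding vectors in the packet headers and subspace coding [3]. In a random linear coding network (RLCN) with min-cut $h$, each spends about $h^2$ field symbols per generation.

That price is known to be unavoidable for several highly symmetric models. The transfer matrix is uniform among invertible matrices in [4], uniform among all matrices in [5], and uniform given its rank in [6]. The transfer matrix of an actual graph usually has none of these symmetries.

Uchôa-Filho and Nóbrega [7] showed that a random basis selector turns any RLCN into a symmetric subspace channel, whose capacity depends only on the rank distribution. This gives a lower bound for every topology. They asked for the true capacity of an RLCN with a general known topology, and whether subspace coding achieves it.

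The closest later work is that of Yang et al. [8], [9], who allow an arbitrary transfer matrix distribution. They reduce the capacity to an optimization over exponentially many variables, and show that subspace coding can be strictly suboptimal. Their general upper and lower bounds differ by a term of order $h^2\log q$, which is the size of the whole overhead.

In this paper, we answer both questions, up to lower-order terms, for lossless networks with uniform coefficients and packet length $T\ge2h-1$. With $\mathbf G$ the transfer matrix and $\nu$ the number of relays, we prove that

$$
C=T\,\mathbb E[\operatorname{rank}\mathbf G]\log q-\min_B H(\mathbf G_B\mid\operatorname{col}\mathbf G)+O\big(\nu h(\nu+\log T)\big).
$$

Here $B$ runs over the sets of source edges that carry a maximum flow, and $\mathbf G_B$ consists of the corresponding columns. The error is negligible against $h^2\log q$ in two regimes: when $q$ grows with the network and $T$ fixed, and when the link capacities of a fixed graph grow with $\log T=o(h)$, even for $q=2$.

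We then evaluate the minimum. For every topology and large $q$, it is an integer multiple of $\log q$ up to a bounded term. For planar networks with source and sink on the outside, we give its leading term in both regimes by a formula in min-cuts. Already in a network with two relays, the capacity can exceed the best subspace coding rate by 25%.

The main step of the converse shows that precoding across the source's links cannot substantially reduce the entropy created by the unknown coefficients. We deduce this from the finite-field Kakeya maximal inequality [10], [11], applied over extension fields. The planar formula builds on Postnikov's theory of planar networks [12], [13]. What is new there is that a dimension over $\mathbb C$ governs the entropy over a fixed small field.

Section II fixes the model and collects tools. Section III proves the capacity theorem and compares it with subspace coding. Section IV evaluates the overhead, and Section V concludes.

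## II. Preliminaries and Notation

Boldface denotes random objects, and logarithms are to base 2. We write $\langle A\rangle$ for the row space of a matrix $A$ and $\operatorname{col}A$ for its column space. Implied constants are absolute unless stated otherwise.

### A. The Network as a Matrix Channel

A network is a directed acyclic multigraph with a source, a sink and $\nu$ relays, each on a path from source to sink. Its min-cut is $h\ge1$. We exclude edges from the source directly to the sink, since each just adds $T\log q$ to the capacity. The parallel edges between two nodes form a *link*. The source has $m$ edges, grouped into $k\le\nu$ links of sizes $c_1,\dots,c_k$. The sink has $n$ edges.

Each edge carries one packet in $\mathbb F_q^T$. On each outgoing edge, a relay sends a linear combination of its incoming packets. All coefficients are independent, uniform, unknown to source and sink, and redrawn at every use. This gives the discrete memoryless channel

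$$
\mathbf Y=\mathbf G\mathbf X,\qquad \mathbf X\in\mathbb F_q^{m\times T},\quad \mathbf G\in\mathbb F_q^{n\times m},
$$

with capacity $C=\max I(\mathbf X;\mathbf Y)$. Put $\mathbf V=\operatorname{col}\mathbf G$ and $\mathbf v=\dim\mathbf V$. The coherent capacity is $C_{\rm co}=T\,\mathbb E[\mathbf v]\log q$ [8].

All edges of a source link enter the same relay, which gives the following invariance.

**(I)** If $S$ is invertible and block diagonal with respect to the source links, then $\mathbf GS$ has the law of $\mathbf G$ and has column space $\mathbf V$.

A set $B$ of source edges is *routable* if its members start $|B|$ edge-disjoint paths to the sink. Augmenting paths extend any routable set to one of size $h$, which we call a *flow set*. Its *flow vector* $w=(w_1,\dots,w_k)$ counts its edges on each link.

The next lemma is a standard cut-counting argument (compare [2]). It does not need every relay to lie on a path from source to sink.

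**Lemma 1.** *Let $B$ and $J$ be sets of source and sink edges, and let $\rho$ be the largest number of edge-disjoint paths from $B$ to $J$. Then $\boldsymbol\Delta=\rho-\operatorname{rank}\mathbf G_{J,B}$ is nonnegative, and*

$$
\mathbb E\,q^{\boldsymbol\Delta}\le2^\nu,\qquad \mathbb E[\boldsymbol\Delta]\log q\le\nu .
$$

*For generic complex coefficients the rank equals $\rho$.*

*Proof:* The submatrix factors through a cut of size $\rho$, and routing along the paths gives rank $\rho$. This proves the first and last claims.

For the bounds, shrink $B$ to the first edges of $\rho$ disjoint paths, and delete the other source edges and the sink edges outside $J$. It suffices to bound the expected size of the kernel of the resulting matrix.

Send a scalar input $x\in\mathbb F_q^B$, and let $A$ be the set of relays that receive a nonzero symbol. If the output is zero, then $x$ is supported on the $b(A)$ edges of $B$ that enter $A$, and all $c(A)$ edges that leave $A$ carry zero. A relay with a nonzero input emits independent uniform symbols. Hence, for fixed $x$ and $A$, this event has probability at most $q^{-c(A)}$. The disjoint paths give $b(A)\le c(A)$, so the sum over $x$ and $A$ is at most $2^\nu$. Jensen's inequality gives the second bound. ∎

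### B. Subspace Coding

Following [9], the best rate of subspace coding is $C_{\rm sub}=\max I(\langle\mathbf X\rangle;\langle\mathbf Y\rangle)$, where the maximum is over all laws of $\mathbf X$. A *random basis selector* [7] maps a subspace to a uniformly random matrix of a prescribed size with that row space.

**Definition 1.** In *link-wise subspace coding* with dimensions $u_a\le\min(c_a,T)$, the source draws for each link $a$ an independent uniform $u_a$-dimensional subspace of $\mathbb F_q^T$. It sends a random basis of that subspace on $u_a$ edges of the link, and zero on the others. The sink decodes from the whole matrix $\mathbf Y$.

We use some elementary counts. The number $\binom dr_q$ of $r$-dimensional subspaces of $\mathbb F_q^d$ is at most $4q^{r(d-r)}$. More than a quarter of the matrices of any given size have full rank. For a given size with at most $d$ rows and $d$ columns, at most $q^{2dr}$ matrices have rank $r$. Two random matrices of that size therefore satisfy

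$$
H(\mathbf A\mid\mathbf A')\le\log(d+1)+2d\,\mathbb E[\operatorname{rank}(\mathbf A-\mathbf A')]\log q. \tag{1}
$$

A uniform square matrix $\mathbf A$ has $\mathbb E|\ker\mathbf A|<2$. Choose $\mathbf A'$ uniformly among the invertible matrices nearest to $\mathbf A$ in rank distance. By symmetry $\mathbf A'$ is a uniform invertible matrix, and

$$
\mathbb E[\operatorname{rank}(\mathbf A-\mathbf A')]\log q\le1. \tag{2}
$$

### C. Two Entropy Inequalities

For $f:\mathbb F_Q^d\to[0,\infty)$, let $f^*(\omega)$ be the largest sum of $f$ over a line with direction $\omega$. The Kakeya maximal inequality of Ellenberg, Oberlin and Tao [10], with the constant obtained by Dhar [11, Theorem 1.10], states that

$$
\operatorname*{avg}_{\omega}\,f^*(\omega)^d\le2^d\sum_xf(x)^d, \tag{3}
$$

where the average is over all projective directions. We need an entropy form of it. Related statements appear in the analysis of mergers [14] and in [15].

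**Lemma 2.** *Let $\mathbf u,\mathbf z\in\mathbb F_Q^d$ have any joint law, and let $\mathbf t$ be uniform on $\mathbb F_Q\setminus\{0\}$ and independent of them. Then*

$$
H(\mathbf z+\mathbf t\mathbf u\mid\mathbf t)\ge H(\mathbf u)-2d-2 .
$$

*Proof:* On $\mathbb F_Q^{d+1}$, put $f(y,t)=\Pr[\mathbf z+t\mathbf u=y]^{1/(d+1)}$ for $t\ne0$, and $f(y,0)=0$. Then $\sum f^{d+1}=Q-1$. Let $\phi(u)=\big(f^*(u,1)/(Q-1)\big)^{d+1}$. There are at most $2Q^d$ directions, so (3) gives

$$
\sum_u\phi(u)\le2^{d+2}\Big(\frac Q{Q-1}\Big)^d\le2^{2d+2}.
$$

Fix $u$ and $z$. By the inequality of arithmetic and geometric means, the geometric mean of $\Pr[\mathbf z+t\mathbf u=z+tu]$ over $t\neq0$ is at most $\phi(u)$. Hence

$$
H(\mathbf z+\mathbf t\mathbf u\mid\mathbf t)\ge-\mathbb E\log\phi(\mathbf u)\ge H(\mathbf u)-\log\sum_u\phi(u). \qquad ∎
$$

It is well known that entropy approximates dimension over large fields [16], [17]. The following form holds over every finite field.

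**Lemma 3.** *Let $f$ be a polynomial map over $\mathbb F_q$ of degree at most $d\ge1$, whose image over the algebraic closure has dimension $D$. If $\mathbf x$ is uniform, then $|H(f(\mathbf x))-D\log q|\le D\log d$.*

*Proof:* We may assume $D\ge1$. By Bézout's theorem, the closure of the image has degree at most $d^D$. It therefore has at most $(dq)^D$ points over $\mathbb F_q$, which gives the upper bound.

For the lower bound, keep only $D$ algebraically independent coordinates of $f$, and let $p$ be their joint law. Vanishing to order $\lceil Kp(y)^{1/D}\rceil$ at each $y\in\mathbb F_q^D$ imposes $(1+o(1))K^D/D!$ linear conditions as $K\to\infty$. Some nonzero polynomial $P$ of degree at most $(1+o(1))K$ meets them.

The polynomial $P\circ f$ is nonzero and vanishes at $x$ to order at least $Kp(f(x))^{1/D}$. The average vanishing order of a nonzero polynomial over the $\mathbb F_q$-points is at most its degree divided by $q$ [14]. Thus $\mathbb E\,p(f(\mathbf x))^{1/D}\le d/q$, and Jensen's inequality finishes the proof. ∎

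## III. The Capacity of a Network with Known Topology

Two examples show what a capacity formula must account for.

**Example 1.** The *bridge* has relays $\alpha$ and $\beta$. The source has two edges to $\alpha$ and one to $\beta$. There is one edge from $\alpha$ to $\beta$, and one from each relay to the sink, so $h=2$. If all three source edges are used, the transfer matrix has five unknown entries. If only the edges to $\alpha$ are used, it has four. If one edge to each relay is used, it is triangular and has three. The choice of a maximum flow therefore matters.

**Example 2.** Let $T=3$, and view nonzero packets as points of the projective plane. Six relays $\pi_{ij}$, with $i\le2$ and $j\le3$, each receive one source edge. Relay $\pi_{ij}$ has one edge to a relay $\alpha_i$ and one to a relay $\beta_j$. Each of these five relays has two edges to the sink.

The source can choose five random lines $A_i,B_j$ and send the point $A_i\cap B_j$ to $\pi_{ij}$. As $q\to\infty$, the sink recovers all five lines with high probability, so the rate is $(10-o(1))\log q$.

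Link-wise subspace coding gives at most $(8+o(1))\log q$. This is clear if at most four points are sent. Otherwise some $\alpha_i$ receives three independent points with high probability and emits pure noise. Each of the other four relays reveals at most a line.

Thus dependence among the links can help. We show that it gives no first-order gain once $T\ge2h-1$.

**Definition 2.** For a flow set $B$ with flow vector $w$, let $\Omega(w)=H(\mathbf G_B\mid\mathbf V)$. By (I), this depends only on $w$. The *overhead* of the network is $\Omega=\min_w\Omega(w)$.

The overhead does not involve $T$ or any input distribution.

**Lemma 4.** *For every set $B$ of source edges and every fixed matrix $M$,*

$$
H(\mathbf G_B+\mathbf G_{B^c}M\mid\mathbf V)\ge H(\mathbf G_B\mid\mathbf V)-k(2h+2).
$$

*Proof:* Split the columns of $\mathbf G_B$ and of $\mathbf Z=\mathbf G_{B^c}M$ into blocks $\mathbf G_a$ and $\mathbf Z_a$, according to the links that meet $B$. If block $a$ has $b_a$ columns, identify $\mathbb F_q^{b_a}$ with the field of $Q_a=q^{b_a}$ elements. All these columns lie in $\mathbf V$. In a basis determined by $\mathbf V$, the blocks $\mathbf G_a$ and $\mathbf Z_a$ are thus vectors in $\mathbb F_{Q_a}^{\mathbf v}$, where $\mathbf v\le h$.

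Let the $\mathbf t_a$ be independent uniform nonzero elements of these fields. Multiplication by $\mathbf t_a$ is an invertible operation on the columns of block $a$. By (I), the left side of the claim equals

$$
H\big((\mathbf t_a\mathbf G_a+\mathbf Z_a)_a\mid\mathbf V\big).
$$

Replace $\mathbf t_a\mathbf G_a+\mathbf Z_a$ by $\mathbf G_a$, one link at a time. At each step, condition on $\mathbf V$ and on the current values of the other blocks. The scalar $\mathbf t_a$ remains uniform and independent of $(\mathbf G_a,\mathbf Z_a)$. By Lemma 2 and the chain rule, the replacement increases the entropy by at most $2h+2$. ∎

**Theorem 1.** *Let $T\ge2h-1$ and $\lambda=\nu+\log T$. For every network of Section II-A and every $q$,*

$$
C_{\rm co}-\Omega-12\nu h\lambda\;\le\;C\;\le\;C_{\rm co}-\Omega+8\nu h .
$$

*When the lower bound is positive, it is achieved by link-wise subspace coding with dimensions $u_a=\min(c_a,w_a+\gamma)$. Here $w$ minimizes $\Omega(w)$, and $\gamma$ is an integer with $0\le\gamma\le3\lambda/\log q$.*

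*Proof of the upper bound:* For an input $X$, let $r(X)$ be the largest size of a routable set whose rows in $X$ are linearly independent. By the Cauchy–Binet formula and Lemma 1, $\operatorname{rank}(\mathbf GX)\le r(X)$ always. Write $\mathbf r=r(\mathbf X)$. Since $\mathbf V$ is independent of $\mathbf X$,

$$
I(\mathbf X;\mathbf Y)\le\log(h+1)+H(\mathbf Y\mid\mathbf V,\mathbf r)-H(\mathbf Y\mid\mathbf V,\mathbf X). \tag{4}
$$

Fix $\mathbf r=r$ and a value of $\mathbf V$ of dimension $v$, and let $s=\min(r,v)$. At most $4q^{s(T+v-s)}$ outputs are possible. Moreover,

$$
s(T+v-s)=vT-(v-s)(T-s)\le vT-(v-r)h .
$$

This is immediate if $r\ge v$. If $r<v$, it follows from $T-r\ge T-h+1\ge h$. Writing $v-r=(h-r)-(h-v)$ and using Lemma 1, we get

$$
H(\mathbf Y\mid\mathbf V,\mathbf r)\le C_{\rm co}-h\,\mathbb E[h-\mathbf r]\log q+\nu h+2. \tag{5}
$$

Now fix $X$, and take a set $B$ that attains $r=r(X)$. There is a $T\times r$ matrix $R$ for which the rows of $XR$ indexed by $B$ form the identity. Hence $\mathbf GX$ determines $\mathbf G_B+\mathbf G_{B^c}M$ for some fixed $M$.

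Extend $B$ to a flow set. Each of the $h-r$ added columns has entropy at most $h\log q$ given $\mathbf V$. Thus $H(\mathbf G_B\mid\mathbf V)\ge\Omega-(h-r)h\log q$. By Lemma 4,

$$
H(\mathbf Y\mid\mathbf V,\mathbf X)\ge\Omega-h\,\mathbb E[h-\mathbf r]\log q-k(2h+2). \tag{6}
$$

When (5) and (6) are inserted in (4), the terms in $\mathbf r$ cancel. The remaining errors total at most $8\nu h$.

*Proof of the lower bound:* Take $\gamma=0$ if $\log q\ge2\lambda$, and $\gamma=\lceil\lambda/\log q\rceil$ otherwise. Then

$$
\gamma\log q\le3\lambda,\qquad \frac{2^\nu q^{-\gamma}}{q-1}\,T\log q\le\frac32 . \tag{7}
$$

The second bound uses $\sqrt q\ln q\le q-1$ in the first case, and $\log q\le q-1$ in the second.

If $h+\gamma>T$, then $\gamma\ge h$ and $T<2\gamma$. In that case $C_{\rm co}\le6h\lambda$, and the lower bound is negative. Assume therefore that $h+\gamma\le T$, and use the stated input. Let $B'$ be its set of active edges, and let $B\subseteq B'$ be a flow set with vector $w$.

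We first bound $\varepsilon=\Pr[\operatorname{col}\mathbf Y\ne\mathbf V]$. Draw $\gamma$ independent uniform vectors in $\mathbb F_q^m$. Their images under $\mathbf G$ are uniform in $\mathbf V$. By a union bound over hyperplanes and Lemma 1, they fail to span $\mathbf V$ modulo $\operatorname{col}\mathbf G_B$ with probability at most $2^\nu q^{-\gamma}/(q-1)$.

On link $a$, the components of these vectors and the coordinate vectors of $B$ lie in a subspace of dimension $u_a$, chosen independently of $\mathbf G$. By (I), these subspaces may be replaced by coordinate subspaces. So the same bound holds for $\Pr[\operatorname{col}\mathbf G_{B'}\ne\mathbf V]$.

Next, a nonzero combination of the active rows of $\mathbf X$ vanishes with probability at most $1/(q^T-1)$. A union bound over the hyperplanes of $\operatorname{col}\mathbf G_{B'}$ gives

$$
\Pr[\operatorname{col}\mathbf Y\ne\operatorname{col}\mathbf G_{B'}]\le \frac{q^{h-T}}{q-1}.
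$$

Since $Tq^{h-T}\le T2^{-(T-1)/2}\le3/2$, we conclude from (7) that $\varepsilon T\log q\le3$.

The input law is invariant under right multiplication by invertible matrices. Hence $\mathbf Y$ is uniform given its column space, and

$$
H(\mathbf Y\mid\operatorname{col}\mathbf Y)\ge T\,\mathbb E[\operatorname{rank}\mathbf Y]\log q-2\ge C_{\rm co}-3h-2 .
$$

Splitting according to whether $\operatorname{col}\mathbf Y=\mathbf V$ gives

$$
\begin{aligned}
H(\mathbf Y\mid\mathbf X,\operatorname{col}\mathbf Y)&\le1+\varepsilon hT\log q+H(\mathbf G_{B'}\mid\mathbf V)\\
&\le1+3h+\Omega+k\gamma h\log q .
\end{aligned}
$$

The difference of these two entropies is at most $I(\mathbf X;\mathbf Y)$. The total loss is at most $3+6h+3kh\lambda\le12\nu h\lambda$. ∎

The threshold $2h-1$ cannot be lowered. Consider a single relay with $h$ edges on each side, and let $T\le2h-2$. As $q\to\infty$, the ratio $C/\log q$ tends to $\lfloor T/2\rfloor\lceil T/2\rceil$ [5]. This exceeds $h(T-h)$, the limit of $(C_{\rm co}-\Omega)/\log q$.

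We turn to the second question of [7].

**Theorem 2.** *(a) If $T\ge2h-1$, then $C-C_{\rm sub}=h^2\log q-\Omega+O(\nu h\lambda)$.*

*(b) If the source has at least two neighbors, then for every $q$ and $T\ge1$, every $m\times T$ input produced by a single random basis selector has $I(\langle\mathbf X\rangle;\langle\mathbf Y\rangle)<C$.*

*Proof:* (a) By Theorem 1, it suffices to show that $C_{\rm sub}=C_{\rm co}-h^2\log q+O(\nu h\lambda)$. The function $r(T-r)$ is nondecreasing on $\{0,\dots,h\}$, so

$$
H(\langle\mathbf Y\rangle)\le\log(h+1)+2+\mathbb E[\mathbf v(T-\mathbf v)]\log q .
$$

The inequality $\mathbf v^2\ge h^2-2h(h-\mathbf v)$ and Lemma 1 give the upper estimate.

For the lower estimate we may again assume $h+\gamma\le T$. Take $\mathbf X$ uniform of rank $u=\min(m,h+\gamma)$, and let $\mathbf s=\operatorname{rank}\mathbf Y$. Then $\mathbf s$ is independent of $\langle\mathbf X\rangle$, and $\langle\mathbf Y\rangle$ is a uniform $\mathbf s$-dimensional subspace of $\langle\mathbf X\rangle$. As in [6], [7], the rate is

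$$
\mathbb E\log\frac{\binom T{\mathbf s}_q}{\binom u{\mathbf s}_q}\ge(T-u)\,\mathbb E[\mathbf s]\log q .
$$

A union bound over hyperplanes gives $\Pr[\mathbf s<\mathbf v]\le q^{-\gamma}/(q-1)$. By (7), the rate is at least $C_{\rm co}-h^2\log q-5h\lambda$.

(b) Since $C>0$, equality would require all matrices with some nonzero row space to give the same output law. A suitable column of these matrices takes every nonzero value $x\in\mathbb F_q^m$. So $\Pr[\mathbf Gx\ne0]$ would be the same for all $x\ne0$.

Declare each edge leaving a relay open, independently, with probability $1-1/q$. Then $\Pr[\mathbf Gx\ne0]$ is the probability of an open path to the sink from a neighbor of the source that $x$ feeds. Take two neighbors $\alpha,\beta$, with $\alpha$ earlier in a topological order. With positive probability, the only open edges form one path from $\beta$ to the sink. Feeding both neighbors thus gives a strictly larger probability than feeding $\alpha$ alone. ∎

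## IV. The Overhead as a Function of the Topology

### A. Arbitrary Networks over Large Fields

**Lemma 5.** *Let $B$ be a flow set, and let $\mathbf S$ be an independent uniform invertible $h\times h$ matrix. Then*

$$
H(\mathbf G_B\mid\mathbf V)=h^2\log q+H(\mathbf G_B)-H(\mathbf G_B\mathbf S)+O(\nu n).
$$

*Proof:* Let $\mathbf V'=\operatorname{col}\mathbf G_B$. Either of $\mathbf V,\mathbf V'$ is specified from the other by at most $h-\dim\mathbf V'$ vectors or linear equations. By Lemma 1, each has entropy $O(\nu n)$ given the other. So the left side is $H(\mathbf G_B)-H(\mathbf V')+O(\nu n)$.

The matrix $\mathbf G_B\mathbf S$ is uniform given its column space $\mathbf V'$. Hence $H(\mathbf G_B\mathbf S)=H(\mathbf V')+h^2\log q+O(\nu h)$. ∎

Regard $G_B$ and $G_BS$ as polynomial maps of the coding coefficients and of the entries of $S$. Write $\dim_p$ for the dimension of the image over $\overline{\mathbb F}_p$, and define the integer

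$$
\kappa_p=\min_B\big(h^2+\dim_pG_B-\dim_pG_BS\big),
$$

where $B$ runs over the flow sets.

**Theorem 3.** *For every network of Section II-A and every field of characteristic $p$,*

$$
\Omega=\kappa_p\log q+O\big(\nu n+hn\log(\nu+1)\big).
$$

*In particular, for a fixed network and fixed $T\ge2h-1$, we have $C=(hT-\kappa_p)\log q+O(1)$, uniformly over all finite fields.*

*Proof:* By (1) and (2), making $\mathbf S$ uniform over all matrices changes $H(\mathbf G_B\mathbf S)$ by $O(n)$. Both maps have degree at most $\nu+1$ and images of dimension at most $hn$. Apply Lemmas 3 and 5, and then Theorem 1 and Lemma 1. ∎

### B. Planar Networks over Every Field

Call a network *planar* if it can be drawn with the source at the bottom, the sink at the top, and the edges as noncrossing upward curves, with the edges of each link side by side. Number the source links $1,\dots,k$ and the sink links $1,\dots,l$ from left to right.

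Let $\mathcal W$ be the set of vectors $w$ that real-valued maximum flows induce on the source links. For $w\in\mathcal W$, give source link $a$ capacity $w_a$, and define:

- $r^+(a,b)$, the min-cut from source links $a,\dots,k$ to sink links $1,\dots,b$;
- $r^-(a,b)$, the min-cut from source links $1,\dots,a$ to sink links $b,\dots,l$.

Both are zero when a range is empty. Put

$$
\mu^\pm_{ab}=r^\pm(a,b)-r^\pm(a\pm1,b)-r^\pm(a,b\mp1)+r^\pm(a\pm1,b\mp1),
$$

$$
\kappa(w)=h^2-\sum_{a<a',\;b<b'}\big(\mu^+_{ab}\mu^+_{a'b'}+\mu^-_{ab}\mu^-_{a'b'}\big). \tag{8}
$$

Informally, a header symbol is saved whenever one unit of flow cannot cross another in a given direction. To prove this, we follow the coding vectors along a horizontal line that sweeps upward through the drawing.

A *program* starts from an invertible diagonal $h\times h$ matrix and applies a fixed sequence of operations of three kinds:

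- insert a zero row;
- delete a row;
- multiply a run of at least two consecutive rows by an invertible matrix.

Let $\Pi$ be the Zariski closure of the set of outcomes over $\mathbb C$. It is irreducible. A *general* point of $\Pi$ means one outside a suitable proper closed subset. The *$N$-fold outcome* $\mathbf y$ is obtained over $\mathbb F_q$ by replacing each entry with an $N\times N$ block. The initial diagonal blocks and all multipliers are then independent uniform invertible matrices.

Given an outcome $y$ with rows $y_1,\dots,y_M$, place the unit vectors and the rows on a circle in the order

$$
e_h,\dots,e_1,\;y_1,\dots,y_M .
$$

The *arc ranks* of $y$ are the ranks of the sets of consecutive vectors on this circle. Part (i) below is a local form of the description of positroid varieties in [12], [13]. We prove it together with (ii), which uses the same induction.

**Lemma 6.** *For every program:*

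*(i) if $y\in\Pi$ is general, every complex matrix close enough to $y$ with the same arc ranks lies in $\Pi$;*

*(ii) $H(\mathbf y)=(\dim\Pi)N^2\log q+O(N)$, with a constant that depends only on the program.*

*Proof:* In this proof, constants may depend on the program. Call a random integer *small* if its expected absolute value is $O(1/\log q)$. We begin with two observations.

First, consider any set of positions on the circle. Its rank in the $N$-fold outcome is $N$ times its general complex rank, up to a small term. Indeed, the rank of $\{e_i\}_{i\in I}\cup\{y_j\}_{j\in J}$ is $|I|+\operatorname{rank}y_{J,I^c}$. A program is a network whose relays are its initial scalings and its multiplications, so Lemma 1 applies. Conditioning on invertibility costs a factor of at most 4 per relay.

Second, let $\mathbf g$ be a block of $N$ rows, and let $\mathbf Z$ be a subspace determined by a random variable $\mathbf y'$. Suppose that $\dim\mathbf Z-dN$ and $\dim(\mathbf Z+\langle\mathbf g\rangle)-\dim\mathbf Z$ are small. Then $\mathbf g$ is a matrix with rows in $\mathbf Z$ plus a matrix of small rank. By (1),

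$$
H(\mathbf g\mid\mathbf y')\le dN^2\log q+O(N). \tag{9}
$$

We now prove (i) and the lower bound in (ii) by induction. Primes denote objects after an operation. Ranks cannot drop under a sufficiently small perturbation, so a nearby matrix has the same arc ranks as soon as none of them has increased.

*Start.* The arc ranks of an invertible diagonal matrix force $y_i$ into both $\langle e_1,\dots,e_i\rangle$ and $\langle e_i,\dots,e_h\rangle$. This proves (i). The dimension is $h$, and the entropy is at least $hN^2\log q-2h$.

*Insertion.* The new row is an arc of rank zero, so both claims persist.

*Deletion of a row $g$.* Let $L_x$ be the span of the $x$ vectors preceding $g$ on the circle, and $R_z$ the span of the $z$ vectors following it, for $0\le x,z<h+M$. Each $L_x+R_z$ is spanned by an arc of $y'$. For general $y$, let $Z$ be the intersection of those $L_x+R_z$ that contain $g$.

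Two chains of subspaces have a common adapted basis. Counting its vectors expresses $\dim Z$ as a fixed integer linear combination of the numbers $\dim(L_x+R_z)$, over any field. Thus $\dim Z$ is a linear function of the arc ranks of $y'$.

Let $\tilde y'$ be close to $y'$ with the same arc ranks. The corresponding intersection $\tilde Z$ has the dimension of $Z$, and so is close to $Z$. Insert any $\tilde g\in\tilde Z$ close to $g$. No arc rank then exceeds that of $y$, so the resulting matrix lies in $\Pi$. Hence $\tilde y'\in\Pi'$, which proves (i).

Taking $\tilde y'=y'$ shows that the fiber of $\Pi\to\Pi'$ contains a neighborhood of $g$ in $Z$. Nearby points of the fiber have the same arc ranks as $y$, so they all lie in $Z$. Thus $\dim Z=\dim\Pi-\dim\Pi'$.

By the first observation, the corresponding intersection $\mathbf Z$ in the $N$-fold outcome satisfies the hypotheses of (9) with $d=\dim Z$. Consequently

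$$
H(\mathbf y)-H(\mathbf y')\le(\dim\Pi-\dim\Pi')N^2\log q+O(N), \tag{10}
$$

and the lower bound persists.

*Multiplication of two rows $g_1,g_2$.* Let $U=\langle g_1,g_2\rangle$. Let $L$ be the span of the shortest arc ending just before $g_1$ whose span contains $g_1$. Define $R$ likewise, with an arc starting just after $g_2$. Neither arc includes either of the two rows, since the $e_i$ span the whole space. Put $Z_1=U\cap L$ and $Z_2=U\cap R$. The spaces $U$, $L$, $R$, $U+L$ and $U+R$ are all spanned by arcs of $y'$.

Let $\tilde y'$ be close to $y'$ with the same arc ranks. Then $\tilde Z_i$ is close to $Z_i$. Choose $\tilde g_i\in\tilde Z_i$ close to $g_i$. These two vectors span $\tilde U$. Substituting them for the two rows gives a matrix $\tilde y$ whose arc ranks do not exceed those of $y$, so $\tilde y\in\Pi$. Two pairs with the same span differ by an invertible matrix, so $\tilde y'\in\Pi'$. This proves (i).

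The variety of pairs $(y,y')$ has dimension $\dim\Pi+2\dim U$. Taking $\tilde y'=y'$ shows that its general fiber over $\Pi'$ contains an open piece of $Z_1\times Z_2$. Therefore

$$
\dim\Pi'\le\dim\Pi+2\dim U-\dim Z_1-\dim Z_2 .
$$

Given $\mathbf y$, the new $2N$ rows are uniform among the tuples with the same span. Together with the first observation and (9), this gives

$$
\begin{aligned}
H(\mathbf y'\mid\mathbf y)&\ge2(\dim U)N^2\log q-O(N),\\
H(\mathbf y\mid\mathbf y')&\le(\dim Z_1+\dim Z_2)N^2\log q+O(N).
\end{aligned}
$$

Since $H(\mathbf y')=H(\mathbf y)+H(\mathbf y'\mid\mathbf y)-H(\mathbf y\mid\mathbf y')$, the lower bound persists.

*Multiplication of a longer run.* By Gaussian elimination, a fixed sequence of multiplications of adjacent pairs produces all invertible matrices on the run. That sequence gives the same $\Pi'$, and it preserves (i) and the lower bound. The actual operation has the same law as that sequence followed by an independent uniform invertible matrix. This last step cannot decrease the entropy.

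This completes the induction. For the upper bound in (ii), extend the program by deleting all rows, and sum (10). ∎

Let $\Omega_N$ and $C_N$ refer to the network in which every edge is replaced by $N$ parallel edges.

**Theorem 4.** *Fix a planar network, and let $\kappa=\min_{w\in\mathcal W}\kappa(w)$. The following hold uniformly in $q$, with error terms that may depend on the network and on $\tau$.*

*(a) For every integral $w\in\mathcal W$ and every $N\ge1$, $\;\Omega_N(Nw)=\kappa(w)N^2\log q+O(N)$. In particular, $\kappa_p$ is the minimum of (8) over integral $w$, in every characteristic.*

*(b) As $N\to\infty$, $\;\Omega_N=(\kappa+o(1))N^2\log q$.*

*(c) If $T=\lceil\tau N\rceil$ with $\tau\ge2h$ fixed, then*

$$
C_N=(h\tau-\kappa+o(1))N^2\log q .
$$

*The best subspace coding rate is $(h\tau-h^2+o(1))N^2\log q$. It is therefore optimal to first order if and only if the sum in (8) vanishes for every maximum flow.*

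*Proof:* (a) Keep only the source edges of a flow set $B$ with vector $w$, and sweep the drawing upward. A relay with $d$ inputs and $d'$ outputs acts on consecutive rows. It can be simulated by padding them with zero rows to length $\max(d,d',2)$, multiplying by a square matrix, and keeping $d'$ rows. By (1) and (2), making the multipliers invertible changes entropies by $O(N)$. By (I), the initial diagonal matrix has no effect.

This gives a program for $G_B$, with variety $\Pi$. One extra multiplication at the start gives a program for $G_BS$, whose variety $\Pi^*$ is the closure of $\Pi\cdot GL_h$. By Lemmas 5 and 6, it remains to prove that

$$
h^2+\dim\Pi-\dim\Pi^*=\kappa(w). \tag{11}
$$

The left side is the general fiber dimension of the map $(y,S)\mapsto yS$. It is thus the dimension of $\{S:yS^{-1}\in\Pi\}$ at the identity, for general $y$. Let $s_1,\dots,s_h$ be the rows of $S$. By Lemma 6(i), a matrix $S$ near the identity lies in this set exactly when replacing each $e_i$ by $s_i$ preserves the arc ranks of $y$.

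Both $y$ and $S$ have rank $h$, so only two families of arcs impose conditions. They fix the relative position of the flag $\langle s_1,\dots,s_i\rangle$ to the flag $\langle y_1,\dots,y_j\rangle$, and that of $\langle s_i,\dots,s_h\rangle$ to $\langle y_j,\dots,y_n\rangle$. Each flag of $S$ is thereby confined to a Schubert cell. The map from $S$ to its two flags is a submersion onto an open set of pairs of flags. Hence the left side of (11) is $h^2$ minus the codimensions of the two cells.

Consider the first cell. Let $\rho(i,j)$ be the rank of $y$ in rows $1,\dots,j$ and columns $i,\dots,h$. By Lemma 1, it is the min-cut between the corresponding edges. Its mixed second differences are the indicators of $j=\pi(i)$ for an injection $\pi$, which records the relative position. The codimension of the cell is the number of pairs $i<i'$ with $\pi(i)<\pi(i')$.

Suppose that edges $i$ and $i+1$ belong to the same link. By submodularity of rank and the symmetry between parallel edges,

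$$
\rho(i,j)-\rho(i+1,j)\le\rho(i+1,j)-\rho(i+2,j)\quad\text{for all }j .
$$

Hence $\pi(i)>\pi(i+1)$. The same argument on rows shows that $\pi^{-1}$ is decreasing within each sink link. A counted pair therefore uses distinct source links and distinct sink links.

By telescoping, exactly $\mu^+_{ab}$ indices $i$ in link $a$ have $\pi(i)$ in link $b$. So the codimension is $\sum_{a<a',b<b'}\mu^+_{ab}\mu^+_{a'b'}$. Reflecting the drawing gives the term in $\mu^-$, and (11) follows. The claim about $\kappa_p$ follows on taking $N=1$ and letting $q\to\infty$ in Theorem 3.

(b) Fix an integer $K\ge1$, and let $\mathcal W_K$ consist of the points of $\mathcal W$ whose coordinates are multiples of $1/K$. By integrality of flows, every point of $\mathcal W$ is within $1/K$, coordinatewise, of a point of $\mathcal W_K$.

Formula (8) is homogeneous of degree two in the capacities and $w$. Applying (a) to the $K$-fold network gives

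$$
\Omega_N(Nw)=\kappa(w)N^2\log q+O_K(N)
$$

for $w\in\mathcal W_K$ and $N$ divisible by $K$.

In the $N$-fold network, adding or removing one element of $B$ changes $H(\mathbf G_B\mid\mathbf V)$ by $O(N\log q)$. So does deleting one edge, since that changes $\mathbf G$ by a matrix of rank at most one. Round $N$ down to a multiple of $K$, and round the normalized flow vectors to $\mathcal W_K$. This gives

$$
\Big|\frac{\Omega_N}{N^2\log q}-\min_{w\in\mathcal W_K}\kappa(w)\Big|\le O(1/K)+O_K(1/N).
$$

Let $N\to\infty$ and then $K\to\infty$, using the continuity of $\kappa(w)$.

(c) By Lemma 1, the coherent capacity is $(h\tau+o(1))N^2\log q$. The errors in Theorems 1 and 2(a) are $O(N\log N)$, so the claim follows from (b). ∎

**Example 3.** For the bridge of Example 1, $\mathcal W=\{(2-x,x):0\le x\le1\}$. One finds $\mu^+_{11}=1$, $\mu^+_{22}=x$ and $\mu^-_{22}=0$. Thus $\kappa(w)=4-x$ and $\kappa=3$. For $T=4N$, over any field, the capacity is $(5+o(1))N^2\log q$. Subspace coding achieves only $(4+o(1))N^2\log q$.

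## V. Conclusion and Final Comments

We have determined the capacity of every lossless acyclic unicast RLCN with uniform coefficients and $T\ge2h-1$, up to a gap that does not depend on the field size. With respect to the questions of [7], we note the following.

1. Within that gap, subspace inputs with random bases are optimal, provided they are chosen separately for each neighbor of the source and the sink decodes from the received matrix. Ordinary subspace coding loses $h^2\log q-\Omega$ bits, to the same accuracy.
2. The input law depends on the topology only through $k$ dimensions. It is also independent across the links, so $k$ separate sources can reach the same total rate without cooperating.
3. The bounds are informative when $\nu(\nu+\log T)$ is small compared with $h\log q$. They say little about networks with many relays, thin links and a small field.

Three problems are left open. For shorter packets, Example 2 shows that link-wise subspace coding can be suboptimal to first order. For nonplanar networks over a fixed field, Theorem 1 applies, but we have not identified the leading term of $\Omega_N$. Finally, our rates come from the channel coding theorem, and we give no efficient decoder.

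## References

[1] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inform. Theory*, vol. 52, no. 10, 2006.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, no. 4, 2000.

[3] R. Koetter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inform. Theory*, vol. 54, no. 8, 2008.

[4] D. Silva, F. R. Kschischang, and R. Kötter, "Communication over finite-field matrix channels," *IEEE Trans. Inform. Theory*, vol. 56, no. 3, 2010.

[5] M. Jafari Siavoshani, S. Mohajer, C. Fragouli, and S. Diggavi, "On the capacity of noncoherent network coding," *IEEE Trans. Inform. Theory*, vol. 57, no. 2, 2011.

[6] R. W. Nóbrega, D. Silva, and B. F. Uchôa-Filho, "On the capacity of multiplicative finite-field matrix channels," *IEEE Trans. Inform. Theory*, vol. 59, no. 8, 2013.

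[7] B. F. Uchôa-Filho and R. W. Nóbrega, "The capacity of random linear coding networks as subspace channels," arXiv:1001.1021, 2010.

[8] S. Yang, S.-W. Ho, J. Meng, E.-H. Yang, and R. W. Yeung, "On linear operator channels over finite fields," arXiv:1002.2293, 2010.

[9] S. Yang, S.-W. Ho, J. Meng, and E.-H. Yang, "Capacity analysis of linear operator channels over finite fields," *IEEE Trans. Inform. Theory*, vol. 60, no. 8, 2014.

[10] J. S. Ellenberg, R. Oberlin, and T. Tao, "The Kakeya set and maximal conjectures for algebraic varieties over finite fields," *Mathematika*, vol. 56, 2010.

[11] M. Dhar, "Maximal and $(m,\epsilon)$-Kakeya bounds over $\mathbb Z/N\mathbb Z$ for general $N$," arXiv:2209.11443, 2022.

[12] A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764, 2006.

[13] A. Knutson, T. Lam, and D. E. Speyer, "Positroid varieties: juggling and geometry," *Compositio Math.*, vol. 149, 2013.

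[14] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, vol. 42, 2013.

[15] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108, 2017.

[16] Z. Dvir, A. Gabizon, and A. Wigderson, "Extractors and rank extractors for polynomial sources," *Comput. Complexity*, vol. 18, 2009.

[17] G. Matera, "Entropy approximations of algebraic matroids over finite fields," arXiv:2509.15348, 2025.
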